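# Unstratified Negation in Anchored Limit Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Datalog is a language for declarative data analysis whose recursive predicates keep upper or lower bounds on integers. For limit-linear programs with stratified negation, fact entailment is $\Delta_2^P$-complete in data complexity. We drop the requirement that negation be stratified. We ask only that programs be *anchored*: in each product, one factor must be determined by the stratified part of the program. All stratified limit-linear programs and all multiplication-free programs are anchored. For anchored programs, we show that entailment is $\Pi_2^P$-complete in data complexity under the well-founded semantics, and coNEXP-complete under the stable model semantics. We also determine the combined complexity and the expressive power on ordered datasets. Under the well-founded semantics, the $\Delta_2^P$ bound persists for anchored programs whenever no negated limit atom lies on a dependency cycle over the given data. Without anchoring, well-founded entailment for limit-linear programs is undecidable.

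## 1 Introduction

Rule languages for data analysis need both recursion and arithmetic, and this combination is undecidable in general. Kaminski et al. [2017] obtained a decidable language by requiring each derived numeric predicate to be a *limit predicate*, which records only a maximal or minimal value, and by restricting multiplication. Entailment for these positive *limit-linear* programs is coNP-complete in data complexity. Kaminski et al. [2018] added stratified negation and proved $\Delta_2^P$-completeness. They left open what happens beyond stratification, under the well-founded or the stable model semantics.

Stratification excludes some natural programs. Suppose that two players alternately move a token along the weighted edges of a graph, each collecting the weights of their own moves. With a max predicate $\mathit{val}$, the advantage of the player about to move is described by two rules.

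$$\mathit{end}(x)\to \mathit{val}(x,0)\tag{1}$$

$$\mathit{move}(x,y,w)\wedge \mathsf{not}\ \mathit{val}(y,n+1)\to \mathit{val}(x,w-n)\tag{2}$$

The negative literal says that the opponent's advantage at $y$ is at most $n$. This program is not stratified, even if the graph is acyclic.

Later work does not cover such programs. Kaminski et al. [2022] showed that stratified limit-linear programs are $\Delta_2^{\mathrm{EXP}}$-complete in combined complexity and capture $\Delta_2^P$. Closest to our work, Kaminski et al. [2020] studied disjunction and negation under the stable model semantics. They proved that unrestricted negation makes reasoning undecidable, and they obtained a language capturing $\Pi_2^P$ by stratifying negation over the numeric predicates. Cathcart Burn et al. [2021] generalised the negation-free language to higher types. Semantics for unstratified negation over ordered values have also been given for founded bounds [Aziz et al., 2013] and for semirings [Spaans and Heyninck, 2025].

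We show that recursion through negation causes undecidability only if its results can be multiplied together. We call a program *anchored* if each product has a factor determined by the stratified part of the program. Our completeness results are as follows.

| Programs | Semantics | Data | Combined |
|---|---|---|---|
| stratified limit-linear (known) | either | $\Delta_2^P$ | $\Delta_2^{\mathrm{EXP}}$ |
| anchored, limit-acyclic | well-founded | $\Delta_2^P$ | $\Delta_2^{\mathrm{EXP}}$ |
| anchored | well-founded | $\Pi_2^P$ | $\Pi_2^{\mathrm{EXP}}$ |
| anchored | stable | coNEXP | coN2EXP |

The second row extends the main theorem of Kaminski et al. [2018] to a strictly larger class, which contains rules (1)–(2) over acyclic graphs. The last two rows put no restriction on recursion through negation. All our lower bounds hold without multiplication and without integers in the data. Proofs are in the appendix.

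## 2 Preliminaries

We use the language of Kaminski et al. [2018], without assuming stratification.

**Syntax.** Terms are of object or numeric sort. Numeric terms are built from integers and variables using $+$, $-$ and $\times$. An *object predicate* has only object positions. A *numeric predicate* also has one final numeric position, and it is either *ordinary* or a *limit* predicate of type max or min.

A *rule* has an atom as its head. Its body is a conjunction of atoms, negated atoms $\mathsf{not}\ \alpha$, and comparisons using $<$, $\le$ and $\doteq$ (equality). Rules must be *safe* in two respects. First, each object variable occurs in a positive body literal. Second, the numeric argument of each ordinary body literal is an integer or a variable occurring in a positive ordinary body literal.

A *fact* is a rule with an empty body whose head is function-free and ground, except that a limit fact may have a variable as its numeric argument. Ordinary predicates occur in heads only in facts. A *program* is a finite set of rules, and a *dataset* is a finite set of facts. A predicate is *EDB* if it occurs in heads only in facts. A dataset is *ordered* if predicates $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ enumerate its objects.

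The head predicate of a rule *depends* on the body predicates, and dependence is transitive. A program is *stratified* if no dependency cycle passes through a negative literal.

For a max predicate $A$, the *guard* $\lceil A(\vec s,n)\rceil$ is the conjunction
$$A(\vec s,n)\wedge\mathsf{not}\ A(\vec s,n')\wedge(n'\doteq n+1).$$
For a min predicate, $n+1$ becomes $n-1$. A variable is *guarded* in a rule if it occurs in a positive ordinary body literal, or if it is the variable $n$ or $n'$ of a guard in the body. In a *limit-linear* program, each numeric term has the form $s_0+\sum_i s_i\times m_i$, where the $m_i$ are distinct variables and the $s_i$ use only guarded variables. The original definition has further syntactic conditions, which imply our second safety condition.

**Semantics.** An *interpretation* is a set of ground facts. To each program $\mathcal P$ we implicitly add the rule $A(\vec x,m)\wedge(n\le m)\to A(\vec x,n)$ for each max predicate $A$, and its dual for each min predicate. Interpretations satisfying these rules are *limit-closed*.

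For an interpretation $I$, take all ground instances of the rules whose comparisons are true, and evaluate their arithmetic. Delete each instance with a literal $\mathsf{not}\ \alpha$ such that $\alpha\in I$, and delete the remaining negative literals. The result is the *reduct* by $I$, and $\Gamma(I)$ is its least model. The operator $\Gamma$ is antimonotone, and its values are limit-closed.

A *stable model* is a fixpoint of $\Gamma$ [Gelfond and Lifschitz, 1988]. The *well-founded model* is the pair $(L,U)$, where $L$ is the least fixpoint of $\Gamma^2$ and $U=\Gamma(L)$ [Van Gelder, 1993]. We write $\mathcal P\models_{\rm wf}\alpha$ if all ground instances of the fact $\alpha$ are in $L$. We write $\mathcal P\models_{\rm st}\alpha$ if they are in every stable model. For a stratified program, $L=U$ is the only stable model, and it is the usual *materialisation*.

We use the standard *splitting property* [Lifschitz and Turner, 1994; Vennekens et al., 2006]. Let $S$ be a set of predicates closed under dependence whose rules form a stratified program with materialisation $I$. Under either semantics, the models of $\mathcal P$ are obtained by evaluating all literals over $S$ in $I$, taking the models of the remaining ground rules, and adding $I$.

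**Reasoning.** We study whether $\mathcal P\cup\mathcal D$ entails $\alpha$, with numbers written in binary. In *data complexity* $\mathcal P$ is fixed, and in *combined complexity* it is part of the input. We write $\Delta_2^{\mathrm{EXP}}$ for $\mathrm{EXP}^{\mathrm{NP}}$ and $\Pi_2^{\mathrm{EXP}}$ for $\mathrm{coNEXP}^{\mathrm{NP}}$. N2EXP is nondeterministic doubly exponential time.

## 3 Anchored Limit Programs

Limit-linearity allows multiplication by the limit value of any predicate. In a stratified program, this value is known before the rule is used. Our condition retains just this property.

**Definition 1.** A predicate is *settled* in $\mathcal P$ if the rules for it and for the predicates on which it depends form a stratified program. A variable is *anchored* in a rule if it occurs in a positive ordinary body literal or is guarded by a guard over a settled predicate. Program $\mathcal P$ is *anchored* if, in each product $s_1\times s_2$, at least one factor contains only anchored variables.

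In a stratified program all predicates are settled, so each stratified limit-linear program is anchored. So is each program that multiplies only by integers or by values of ordinary predicates. Adding a dataset preserves anchoring.

**Example 2.** Rules (1)–(2) are anchored. On an acyclic graph whose sinks are marked by $\mathit{end}$, the limit values $v(x)$ of $\mathit{val}$ are $0$ at sinks. Elsewhere, $v(x)$ is the maximum of $w-v(y)$ over the facts $\mathit{move}(x,y,w)$.

**Example 3.** For max predicates $A$ and $B$, consider
$$\to A(0),\qquad \mathsf{not}\ A(n)\to B(-n),\qquad \mathsf{not}\ B(n)\to A(1-n).$$
Once $A$ has a value, each application of $\Gamma^2$ increases it by one. Thus $L$ contains $A(k)$ for every $k$, and no finite number of iterations reaches $L$.

The anchoring condition cannot be dropped. For stable models, undecidability with unrestricted negation is due to Kaminski et al. [2020]. The well-founded semantics behaves in the same way.

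**Proposition 4.** *Given a limit-linear program $\mathcal P$, not necessarily anchored, and a fact $\alpha$, it is undecidable whether $\mathcal P\models_{\rm wf}\alpha$.*

## 4 Complexity of Anchored Programs

The $\Delta_2^P$ algorithm for stratified programs computes one least model per stratum. By Example 3, we may now face infinitely many such computations, each enlarging the numbers. We therefore bound the well-founded model directly, in three steps.

*Step 1.* For a simple class of *flat* programs, we describe the models of reducts using few linear forms (Lemma 6).

*Step 2.* We deduce that the finite values in the well-founded model of a flat program have few bits (Lemma 7).

*Step 3.* We reduce anchored programs to flat ones (Lemma 9) and derive the upper bounds (Lemma 10).

**Definition 5.** A program $\mathcal Q$ is *flat* if its predicates are unary max predicates $Z_1,\dots,Z_N$ and its terms are affine expressions with integer coefficients. Let $\rho\ge2$ bound the number of variables plus atoms in each rule. Let $\beta\ge1$ bound the bit length of the integers in $\mathcal Q$, and let $\omega=|\mathcal Q|\cdot\rho^\rho$, where $|\mathcal Q|$ is the number of rules. A number is *short* if it has $\omega^{O(1)}\beta$ bits.

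We identify the limit-closed interpretations of $\mathcal Q$ with vectors $\mathbf x\in(\mathbb Z\cup\{\pm\infty\})^N$, where $Z_i(k)$ holds iff $k\le x_i$. The *shape* of a vector records which entries are $-\infty$, finite and $+\infty$. We write $\|\mathbf x\|$ for the largest magnitude of a finite entry, or $0$ if there is none. Let $R(\mathbf x,\mathbf y)$ mean that $\mathbf y$ is a model of the reduct by $\mathbf x$.

**Lemma 6.** *For each flat program there is a short $K$ with the following property. On pairs $(\mathbf x,\mathbf y)$ of a given shape, $R$ is defined by a Boolean combination of inequalities $\lambda\cdot\mathbf z\le b$ and linear congruences in the vector $\mathbf z$ of finite entries, where*

- *only $\omega^{O(1)}$ distinct integer vectors $\lambda$ occur;*
- *all moduli divide one positive integer $M$; and*
- *$\|\lambda\|_1$, $|b|$ and $M$ are at most $K$.*

*The formula is computable in time $2^{(\omega\beta)^{O(1)}}$.*

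The next lemma is our main tool. If $(L,U)$ had a very large entry, then $R$ would be invariant near $(L,U)$ under a translation and its inverse. Since models of a reduct are closed under intersection, this would contradict the minimality of $L$ or of $U$.

**Lemma 7.** *For each flat program there is a short $H$ such that*

1. *$\|\Gamma(\mathbf x)\|\le H(1+\|\mathbf x\|)$ for each $\mathbf x$; and*
2. *the well-founded model satisfies $\|L\|\le H$ and $\|U\|\le H$.*

**Corollary 8.** *For a flat program, $\Gamma(\mathbf x)$ is computable with an NP oracle in time polynomial in $\omega$, $\beta$ and the size of $\mathbf x$.*

To flatten an anchored program, we evaluate its settled predicates and substitute the results for the anchored variables.

**Lemma 9.** *Given an anchored program $\mathcal P$, a dataset $\mathcal D$ and a fact $\alpha$, one can compute a flat program $\mathcal Q$ and a fact $\alpha'$ such that, under either semantics, $\mathcal P\cup\mathcal D$ entails $\alpha$ iff $\mathcal Q$ entails $\alpha'$. The computation uses an NP oracle. Its running time, $\omega$ and $\beta$ are polynomial for fixed $\mathcal P$, and exponential in general.*

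This gives a nondeterministic procedure for well-founded non-entailment.

> **Algorithm 1**
> 1. Compute $\mathcal Q$ and $\alpha'$ as in Lemma 9.
> 2. Guess a vector $\mathbf x$ with $\|\mathbf x\|\le H$.
> 3. Compute $\Gamma^2(\mathbf x)$ by Corollary 8.
> 4. Accept iff $\Gamma^2(\mathbf x)\le\mathbf x$ and $\alpha'$ fails in $\mathbf x$.

Lemma 7 does not bound stable models, so for these we use quantifier elimination.

**Lemma 10.** *For anchored programs, well-founded entailment is in $\Pi_2^P$ in data complexity and in $\Pi_2^{\mathrm{EXP}}$ in combined complexity. Stable entailment is in coNEXP and coN2EXP, respectively.*

Our lower bounds build on an idea of Kaminski et al. [2018]: a max predicate is incremented until its value passes a test. We show that the test can be any circuit of subtraction and maximum gates, although such circuits need not be monotone. Well-founded negation lets us nest this search inside a second one. Stable negation lets us run it on a guessed integer with exponentially many bits.

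**Lemma 11.** *There are fixed multiplication-free programs $\mathcal P_{\rm str}$, $\mathcal P_{\rm wf}$ and $\mathcal P_{\rm st}$ such that, on datasets without numeric facts, entailment of a nullary fact $\mathit{goal}$ is*

1. *$\Delta_2^P$-hard for $\mathcal P_{\rm str}$, which is stratified;*
2. *$\Pi_2^P$-hard for $\mathcal P_{\rm wf}$ under the well-founded semantics; and*
3. *coNEXP-hard for $\mathcal P_{\rm st}$ under the stable model semantics.*

**Theorem 12.** *For anchored programs, fact entailment under the well-founded semantics is $\Pi_2^P$-complete in data complexity and $\Pi_2^{\mathrm{EXP}}$-complete in combined complexity. Under the stable model semantics, it is coNEXP-complete in data complexity and coN2EXP-complete in combined complexity. The lower bounds hold without multiplication and without integers in the data.*

The same reductions determine the expressive power of the language.

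**Theorem 13.** *Let $\mathcal C$ be an isomorphism-closed class of ordered datasets, each with at least two objects, over a fixed finite set of object predicates. Then $\mathcal C$ is in $\Pi_2^P$ iff there is an anchored program $\mathcal P$ such that, among such datasets, $\mathcal P\cup\mathcal D\models_{\rm wf}\mathit{goal}$ holds exactly for $\mathcal D\in\mathcal C$. The same holds for coNEXP and $\models_{\rm st}$.*

## 5 A Fragment in $\Delta_2^P$

The bound for stratified programs survives two relaxations. Negation of object atoms can be unrestricted. Moreover, negation of limit atoms needs to be acyclic only over the given data, so the number of layers may grow with the data.

**Definition 14.** Replace the object variables in the rules of $\mathcal P\cup\mathcal D$ by its objects in all possible ways. An instance is *relevant* if each of its positive EDB body literals agrees with some fact of $\mathcal P\cup\mathcal D$ on the predicate and the object arguments.

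Form a graph whose nodes are pairs of a predicate and a tuple of objects. Each relevant instance contributes an edge from each body literal to its head. The edge is *strict* if the literal is a negated limit atom. We call $\mathcal P\cup\mathcal D$ *limit-acyclic* if no cycle contains a strict edge.

For fixed $\mathcal P$, this condition can be tested in polynomial time. It holds for every stratified program over every dataset, and it holds in Example 2.

**Theorem 15.** *For $\mathcal P$ anchored and $\mathcal P\cup\mathcal D$ limit-acyclic, deciding $\mathcal P\cup\mathcal D\models_{\rm wf}\alpha$ is $\Delta_2^P$-complete in data complexity and $\Delta_2^{\mathrm{EXP}}$-complete in combined complexity.*

## 6 Conclusion and Future Work

Limit programs remain decidable with arbitrary recursion through negation, provided that multiplication is anchored. In data complexity, the well-founded semantics stays within the second level of the polynomial hierarchy, whereas the stable model semantics reaches coNEXP. It remains open whether the $\Delta_2^P$ bound holds for all anchored programs with $L=U$. We have also not considered tractable unstratified fragments or disjunctive heads.

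## A Proofs for Section 3

**Proof of Proposition 4.** Integer solvability of Diophantine equations is undecidable [Matiyasevich, 1970]. By introducing auxiliary variables, the same follows for conjunctions $E$ of equations $n_i\doteq1$, $n_i\doteq n_j+n_k$ and $n_i\doteq n_j\times n_k$, where $j\ne k$. For a max predicate $A$, the following program is limit-linear.
$$\mathsf{not}\ p\to p,\qquad p\to A(m),\qquad \bigwedge_i\lceil A(n_i)\rceil\wedge E\to\mathit{sol},\qquad \mathsf{not}\ \mathit{sol}\to\mathit{goal}.$$
We have $p\notin L$ and $p\in U$. Hence $L$ contains no fact over $A$, while $U=\Gamma(L)$ contains all of them. The guards therefore impose no constraint in the computation of $\Gamma(L)$, and $\mathit{sol}\in U$ iff $E$ is solvable. Thus $\mathit{goal}\in L=\Gamma(U)$ iff $E$ is unsolvable. ∎

## B Proofs for Section 4

### B.1 Upper Bounds

We start with a version of the quantifier elimination of Haase et al. [2024]. We include its proof because we need to count the linear forms. It relies on the proximity theorem of Cook et al. [1986]. Let $\mathsf A$ be an integer matrix with $k$ columns and all subdeterminants of magnitude at most $\Delta$. If $\mathsf A\mathbf m\le\mathbf b$ has an integer solution, then each real solution is within $k\Delta$ of an integer solution in the maximum norm.

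**Lemma B.1.** *Consider a formula $\exists\mathbf m\,(\mathsf A\mathbf m\le\mathsf B\mathbf z+\mathbf c)$ over the integers with at most $\rho$ rows, at most $\rho$ quantified variables, and entries of at most $\beta$ bits. It is equivalent to a Boolean combination of linear inequalities and congruences in $\mathbf z$ whose numbers have $\rho^{O(1)}\beta$ bits. Only $2^{O(\rho)}$ distinct coefficient vectors and moduli occur. The result is computable in time $2^{(\rho\beta)^{O(1)}}$ times a polynomial in the dimension of $\mathbf z$.*

*Proof.* The claim is trivial without quantified variables. Otherwise, write each of them as a difference of two variables constrained to be nonnegative. Then $\mathsf A$ has $O(\rho)$ rows and full column rank $k=O(\rho)$. Its largest subdeterminant magnitude $\Delta$ has $\rho^{O(1)}\beta$ bits. Put $\mathbf b=\mathsf B\mathbf z+\mathbf c$.

Suppose that there is an integer solution. The polyhedron then has a vertex $\mathsf A_I^{-1}\mathbf b_I$, for a set $I$ of $k$ independent rows. Some integer solution $\mathbf m$ lies within $k\Delta$ of this vertex. With $\delta=|\det\mathsf A_I|$, the matrix $\delta\mathsf A_I^{-1}$ is integral. So $\delta\mathbf m=\delta\mathsf A_I^{-1}\mathbf b_I+\mathbf e$ for an integer vector $\mathbf e$ with $\|\mathbf e\|\le k\Delta^2$, and
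$$\delta\mathsf A_I^{-1}\mathbf b_I+\mathbf e\equiv\mathbf 0\pmod\delta,\qquad \mathsf A(\delta\mathsf A_I^{-1}\mathbf b_I+\mathbf e)\le\delta\mathbf b.$$
Conversely, these conditions yield an integer solution. Take their disjunction over all $I$ and $\mathbf e$. The moduli and the coefficients of $\mathbf z$ do not depend on $\mathbf e$, and there are $2^{O(\rho)}$ sets $I$. The remaining bounds are immediate. ∎

**Proof of Lemma 6.** Relation $R(\mathbf x,\mathbf y)$ fails iff some rule has an integer assignment to its variables under which

- all comparisons hold;
- $s\le y_i$ for each positive body literal $Z_i(s)$;
- $s>x_i$ for each literal $\mathsf{not}\ Z_i(s)$; and
- $s>y_i$ for the head $Z_i(s)$.

Once the shape is fixed, conditions on infinite entries are constantly true or false. Apply Lemma B.1 to the remaining conditions of each rule. In total we obtain $|\mathcal Q|2^{O(\rho)}=\omega^{O(1)}$ coefficient vectors and moduli. The product $M$ of the distinct moduli is therefore short. The norms $\|\lambda\|_1$ are short because $N\le\omega$. ∎

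**Lemma B.2.** *Let $\Phi$ consist of integer inequalities $\lambda\cdot\mathbf z\le b$ with $\|\lambda\|_1,|b|\le K$, and of linear congruences whose moduli divide a positive $M\le K$. Let $\mathbf z\in\mathbb Z^d$, let $a\ge0$, and let $J$ be a set of coordinates with $|z_j|\le a$ for all $j\in J$. Suppose that*
$$\|\mathbf z\|>dK^d(3K^{d+2}+a).$$
*Then there is a nonzero $\mathbf w\in\mathbb Z^d$ vanishing on $J$ with the following property. For each $\mathbf z'\in\mathbb Z^d$ with $\|\mathbf z'-\mathbf z\|\le\|\mathbf w\|$, the points $\mathbf z'$, $\mathbf z'+\mathbf w$ and $\mathbf z'-\mathbf w$ satisfy the same members of $\Phi$.*

*Proof.* Let $\Lambda$ contain the unit vectors for $J$, and the coefficient vectors $\lambda$ of the inequalities in $\Phi$ with $|\lambda\cdot\mathbf z|\le3K^{d+2}$. A determinant is bounded by the product of the $1$-norms of its rows. Hence all minors formed from $\Lambda$ have magnitude at most $K^d$.

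If $\Lambda$ had rank $d$, Cramer's rule would contradict the assumption on $\|\mathbf z\|$. So the rank is smaller, and Cramer's rule gives a nonzero integer vector orthogonal to $\Lambda$ of norm at most $K^d$. Let $\mathbf w$ be $M$ times this vector. Then $\mathbf w$ vanishes on $J$, and $\|\mathbf w\|\le K^{d+1}$.

Translation by $\pm\mathbf w$ preserves all congruences and all inequalities with $\lambda\in\Lambda$. For any other $\lambda$, its values at the three points are within $2K^{d+2}$ of $\lambda\cdot\mathbf z$. They are thus all greater than $K$ or all less than $-K$. ∎

**Proof of Lemma 7.** We use three properties of reducts.

- **(R1)** $\Gamma(\mathbf x)$ is the least $\mathbf y$ with $R(\mathbf x,\mathbf y)$.
- **(R2)** $R(\mathbf x,\mathbf y)$ and $\mathbf x\le\mathbf x'$ imply $R(\mathbf x',\mathbf y)$, since the reduct only loses rules.
- **(R3)** $R(\mathbf x,\mathbf y)$ and $R(\mathbf x,\mathbf y')$ imply $R(\mathbf x,\min(\mathbf y,\mathbf y'))$, since the reduct is a Horn program.

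Let $K$ be the square of the bound in Lemma 6, and put $H=6NK^{4N+2}$. This number is short. For $d\le2N$, the threshold in Lemma B.2 is at most $H(1+a)$. Below, translation vectors are extended by zeros at infinite entries.

*Claim 1.* Let $\mathbf y=\Gamma(\mathbf x)$, and suppose that $\|\mathbf y\|>H(1+\|\mathbf x\|)$. Apply Lemma B.2 to the finite entries of $(\mathbf x,\mathbf y)$ and the atoms describing $R$ on this shape. Let $J$ contain the coordinates from $\mathbf x$, and let $a=\|\mathbf x\|$. We obtain $\mathbf v\ne\mathbf 0$ with $R(\mathbf x,\mathbf y+\mathbf v)$ and $R(\mathbf x,\mathbf y-\mathbf v)$. This contradicts (R1).

*Claim 2.* Let $\mathbf z$ list the finite entries of $(L,U)$, and suppose that $\|\mathbf z\|>H$. Let $\Phi$ contain the atoms describing both $R(\mathbf x,\mathbf y)$ and $R(\mathbf y,\mathbf x)$, for $(\mathbf x,\mathbf y)$ of the shape of $(L,U)$. Their moduli have a common multiple of at most $K$. Lemma B.2 with $J=\emptyset$ and $a=0$ gives a nonzero $\mathbf w=(\mathbf u,\mathbf v)$. Since $R(L,U)$ and $R(U,L)$ hold, so do
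$$R(L+\mathbf u,\,U+\mathbf v)\quad\text{and}\quad R(U+\mathbf v,\,L+\mathbf u).\tag{3}$$
Define
$$L'=\min(L,L+\mathbf u),\qquad U'=\Gamma(L'),\qquad V=\min(U',U+\mathbf v).$$

We first show that $U'\ge U+\mathbf v$. By (R2), we have $R(L+\mathbf u,U')$. Together with (3) and (R3), this gives $R(L+\mathbf u,V)$. Since $L'\le L$, we have $U'\ge U$, and so
$$\min(U,U+\mathbf v)\le V\le U+\mathbf v.$$
Thus $(L+\mathbf u,V)$ has the shape of $(L,U)$ and lies within $\|\mathbf w\|$ of it. We may therefore translate by $-\mathbf w$ to obtain $R(L,V-\mathbf v)$. Now (R1) gives $U\le V-\mathbf v$, whence $U+\mathbf v\le V\le U'$.

By antimonotonicity, (3) and (R1),
$$\Gamma(U')\le\Gamma(U+\mathbf v)\le L+\mathbf u\qquad\text{and}\qquad\Gamma(U')\le\Gamma(U)=L.$$
So $\Gamma^2(L')\le L'$. The Knaster–Tarski theorem gives $L\le L'$, that is, $\mathbf u\ge\mathbf 0$. The same argument applies to $-\mathbf w$, so $\mathbf u=\mathbf 0$. But then $R(L,U+\mathbf v)$ and $R(L,U-\mathbf v)$ both hold, and (R1) forces $\mathbf v=\mathbf 0$. This contradicts $\mathbf w\ne\mathbf 0$. ∎

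In algorithms we take $H=2^{\omega^c\beta}$ for a sufficiently large absolute constant $c$.

**Proof of Corollary 8.** Checking $R(\mathbf x,\mathbf y)$ requires one integer feasibility test per rule, in at most $\rho$ variables. Each test takes time $\rho^{O(\rho)}$ times a polynomial in its size [Kannan, 1987]. By Lemma 7, $\Gamma(\mathbf x)$ is the least element of
$$\{\mathbf y: R(\mathbf x,\mathbf y),\ \|\mathbf y\|\le H(1+\|\mathbf x\|)\}.$$
A suitably padded NP query decides whether this set has an element with $y_i\le k$, for $k\in\mathbb Z\cup\{-\infty\}$. Binary search then determines each entry of $\Gamma(\mathbf x)$. ∎

**Proof of Lemma 9.** Let $I$ be the materialisation of the rules and facts for the settled predicates. Assume for now that $I$ is known.

Take the relevant instances of the rules, as in Definition 14. Replace each variable of a positive ordinary literal by the integers in the ordinary facts, in all possible ways. For each other anchored variable, choose a guard over a settled predicate that anchors it. At most one value of the variable satisfies this guard in $I$. Substitute that value, or discard the instance if there is none.

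By safety, instances over other objects never fire. Each further ground instance that we have lost contains a false comparison or a settled literal that is false in $I$. By induction on strata, removing such instances preserves $I$. By splitting, it preserves both semantics. Each product now has a ground factor, so all terms simplify to affine ones. All object and ordinary atoms are ground.

Next, replace each max atom $A(\vec a,s)$ by $Z_{A\vec a}(s)$, and each min atom $A(\vec a,s)$ by $Z_{A\vec a}(-s)$. Replace each object or ordinary atom $\gamma$ by $Z_\gamma(0)$, and call the predicates $Z_\gamma$ *Boolean*. This yields $\mathcal Q$ and $\alpha'$; if the predicate of $\alpha'$ is absent from $\mathcal Q$, add a tautological rule for it.

The induced map on limit-closed interpretations over these atoms is an order embedding that commutes with $\Gamma$. Its image consists of the vectors whose Boolean entries are $-\infty$ or $0$, and so it contains the range of $\Gamma$ for $\mathcal Q$. Hence the fixpoints of $\Gamma$ correspond, and so do those of $\Gamma^2$.

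It remains to compute $I$, which we do stratum by stratum. The negative literals in the first $i$ strata, and hence their guards, refer only to strata below $i$. Once those are evaluated, we can flatten the first $i$ strata and evaluate them by one application of $\Gamma$, using Corollary 8.

Throughout, $\omega$ is polynomial for fixed $\mathcal P$ and exponential in general. Substitution multiplies bit lengths by at most a polynomial in the size of $\mathcal P$. By Lemma 7, applying $\Gamma$ multiplies them by $\omega^{O(1)}$. The number of strata is constant for fixed $\mathcal P$ and linear in general, which gives the stated bounds. ∎

**Proof of Lemma 10.** If $\alpha'$ fails in $L$, then Algorithm 1 accepts by guessing $L$, which Lemma 7 permits. Conversely, $\Gamma^2(\mathbf x)\le\mathbf x$ implies $L\le\mathbf x$, so acceptance implies that $\alpha'$ fails in $L$. By Corollary 8 and Lemma 9, non-entailment is in $\mathrm{NP}^{\mathrm{NP}}$ for fixed $\mathcal P$, and in $\mathrm{NEXP}^{\mathrm{NP}}$ in general.

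For stable models, put $\sigma=\omega\beta$. A vector $\mathbf x$ is stable iff
$$R(\mathbf x,\mathbf x)\ \wedge\ \bigwedge_i\neg\exists\mathbf y\,\big(R(\mathbf x,\mathbf y)\wedge y_i<x_i\big).\tag{4}$$
Guess the shape of $\mathbf x$, and consider each of the $3^N$ shapes of $\mathbf y$. In the notation of Lemma 6, a *cell* specifies $\mathbf z\bmod M$ and, for each $\lambda$, one of the conditions
$$\lambda\cdot\mathbf z<-K,\qquad \lambda\cdot\mathbf z>K,\qquad \lambda\cdot\mathbf z=k\quad(|k|\le K).$$
There are $2^{\sigma^{O(1)}}$ cells. Each determines the truth value of every atom describing $R$, so we can list cells whose union is $R$.

For each listed cell and each $i$, consider the statement that some $\mathbf y$ puts $(\mathbf x,\mathbf y)$ in the cell and has $y_i<x_i$. Express the residues using additional quantified variables. The statement then has the form required by Lemma B.1, with $\sigma^{O(1)}$ rows, variables and bits. Eliminating the quantifiers turns (4) into a quantifier-free formula in time $2^{\sigma^{O(1)}}$.

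Conjoin the condition that $\alpha'$ fails in $\mathbf x$. Satisfiability of such formulas is in NP: guess the truth values of the atoms, express congruences and their negations by quotients and remainders, and use that integer programming is in NP [Borosh and Treybig, 1976]. The oracle calls in Lemma 9 can be simulated at the cost of one exponential. Thus non-entailment is in NEXP for fixed $\mathcal P$, and in N2EXP in general. ∎

### B.2 Lower Bounds

A *circuit* has inputs $0$, $1$, $s$ and possibly $x$, and gates $g-h$ and $\max(g,h)$. It computes an integer function $f(x,s)$. Sums, minima, absolute values and multiplication by binary constants can be expressed with polynomial overhead.

We assume that circuits are *levelled*. Inputs have level $0$. The two arguments of a gate have a common level $i$; a maximum gate then has level $i$, and a subtraction gate has level $i+1$. Levelling takes polynomial time, since $0-0$ provides a zero at each level and $g-0$ raises $g$ by one level.

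The dataset $\mathcal D_f$ has an object for each input and gate. It marks the inputs $s,0,1,x$ by $\mathit{arg},\mathit{zero},\mathit{one},\mathit{par}$, and it describes gates by facts $\mathit{sub}(g,h,h')$ and $\mathit{mx}(g,h,h')$. It also has a sufficiently long chain of facts $\mathit{start}(c_0)$ and $\mathit{succ}(c_i,c_{i+1})$. Finally, it contains $\mathit{out}(g,c_d)$, where $g$ is the output and $d$ is its level.

Program $\mathcal S$ consists of the following rules. All numeric predicates in this section are max predicates, and a line with two heads abbreviates two rules.

$$\begin{aligned}
\mathit{arg}(g)\wedge C(n)&\to \mathit{Hi}(g,n+n),\ \mathit{Lo}(g,0)\\
\mathit{zero}(g)\wedge C(n)&\to \mathit{Hi}(g,n),\ \mathit{Lo}(g,n)\\
\mathit{one}(g)\wedge C(n)&\to \mathit{Hi}(g,n+1),\ \mathit{Lo}(g,n-1)\\
\mathit{par}(g)\wedge C(n)\wedge\lceil X(m)\rceil&\to \mathit{Hi}(g,n+m),\ \mathit{Lo}(g,n-m)\\
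\mathit{sub}(g,h,h')\wedge \mathit{Hi}(h,m)\wedge \mathit{Lo}(h',n)&\to \mathit{Hi}(g,m+n)\\
\mathit{sub}(g,h,h')\wedge \mathit{Lo}(h,m)\wedge \mathit{Hi}(h',n)&\to \mathit{Lo}(g,m+n)\\
\mathit{mx}(g,h,h')\wedge \mathit{Hi}(h,n)&\to \mathit{Hi}(g,n)\\
\mathit{mx}(g,h,h')\wedge \mathit{Hi}(h',n)&\to \mathit{Hi}(g,n)\\
\mathit{mx}(g,h,h')\wedge \mathit{Lo}(h,n)\wedge \mathit{Lo}(h',n)&\to \mathit{Lo}(g,n)\\
\mathit{out}(g,i)\wedge \mathit{Hi}(g,n)&\to \mathit{Half}(i,n-1)\\
\mathit{succ}(i,j)\wedge \mathit{Half}(j,n+n)&\to \mathit{Half}(i,n)\\
\mathit{start}(i)\wedge \mathit{Half}(i,n)\wedge C(n)&\to C(n+1)
\end{aligned}$$

Keeping two values per gate is a numeric form of the dual-rail simulation of negation [Goldschlager, 1977]. We make both values monotone in $s$ by adding a large multiple of $s$.

For $a\in\mathbb Z$, let $\operatorname{stop}(a)$ be the least $s\ge a$ with $f(x,s)\le0$, or $+\infty$ if there is none. Put $\operatorname{stop}(\pm\infty)=\pm\infty$.

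**Lemma B.3.** *Add the facts $C(k)$ for all $k\le a$ to $\mathcal S\cup\mathcal D_f$, where $a\in\mathbb Z\cup\{\pm\infty\}$. If the circuit has the input $x$, give $X$ the finite value $x$. Then $C$ has value $\operatorname{stop}(a)$ in the materialisation.*

*Proof.* The infinite cases are immediate. Suppose that $C$ has a finite value $s$, and close under all rules but the last. By induction on the circuit, for each input or gate $g$ of level $i$, the values of $\mathit{Hi}$ and $\mathit{Lo}$ at $g$ are
$$2^is+g(x,s)\qquad\text{and}\qquad2^is-g(x,s).$$
The value of $\mathit{Half}$ at $c_0$ is therefore $s+\lfloor(f(x,s)-1)/2^d\rfloor$. Hence the last rule derives $C(s+1)$ if $f(x,s)>0$, and it derives nothing new otherwise. So all $C(k)$ with $k\le\operatorname{stop}(a)$ are derived. If $\operatorname{stop}(a)$ is finite, the closure at that value is a model, and nothing larger is derived. ∎

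We also need circuits that extract bits. Given a number of bits $\ell$ and gates computing $W\ge1$ and $t$, put $q_\ell=t$. For $i=\ell-1,\dots,0$, put
$$b_i=\min\big(W,\max(0,\ q_{i+1}-(2^{i+1}-1)W)\big),\qquad q_i=q_{i+1}-2^{i+1}b_i.\tag{5}$$

Suppose that $t=2Wc+q$, where $0\le c<2^\ell$ and $0\le q\le W$. By downward induction, $b_i$ is $W$ times bit $i$ of $c$, and $q_i=2W(c\bmod2^i)+q$. Indeed, $q_{i+1}\ge2^{i+1}W$ if that bit is $1$, and $q_{i+1}\le(2^{i+1}-1)W$ otherwise. In particular, $q_0=q$.

On values in $\{0,W\}$, Boolean circuits are simulated using $\min$, $\max$ and $b\mapsto W-b$. Taking $W=1$ and $t=2c$, we can thus evaluate any Boolean circuit on the bits of $c\in[0,2^\ell)$.

**Proof of Lemma 11.**

*Claim 1.* Given a satisfiable propositional formula $\varphi$, it is $\Delta_2^P$-hard to decide whether its least satisfying assignment, read as a binary number, is odd [Krentel, 1988; Kaminski et al., 2018]. Build a circuit with $f(s)=1-\varphi(s)$ on all assignments $s$. Let $\mathcal P_{\rm str}$ extend $\mathcal S$ by
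$$\to C(0),\qquad \lceil C(n)\rceil\wedge(n\doteq m+m+1)\to\mathit{goal}.$$
This program is stratified, and Lemma B.3 gives the claim.

*Claim 2.* We reduce from the $\Pi_2^P$-complete problem of deciding $\forall p\,\exists q\,\varphi(p,q)$, where $\varphi$ is propositional and $p,q$ are blocks of $k$ bits. Put $G=2^k$. Call an integer a *failure* if it equals $2Gp+q$ for some $0\le p,q<G$ with $\varphi(p,q)$ false. Failures for different $p$ are never adjacent. Thus the sentence is false iff there are $G$ consecutive failures.

We build a circuit with $f(s)>0$ iff $-s$ is a failure. Put $c=-s$. Using (5), compute a value that, for $0\le c<2G^2$, is $1$ if $c$ is a failure and $0$ otherwise. Let $f$ be the minimum of this value, $c+1$, and $2G^2-c$.

Add $\mathit{gap}(c_k)$ and $\mathit{top}(c_{2k+1})$ to $\mathcal D_f$. Let $\mathcal P_{\rm wf}$ extend $\mathcal S$ by the following rules.

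$$\begin{aligned}
\mathit{start}(i)&\to \mathit{Pow}(i,1)\\
\mathit{succ}(i,j)\wedge \mathit{Pow}(i,n)&\to \mathit{Pow}(j,n+n)\\
&\to A(0)\\
\mathsf{not}\ A(n)&\to C(1-n)\\
\mathit{gap}(i)\wedge \mathit{Pow}(i,m)\wedge\mathsf{not}\ C(n)&\to A(m-n+1)\\
\mathit{top}(i)\wedge A(n)\wedge\mathsf{not}\ \mathit{Pow}(i,n)&\to\mathit{goal}
\end{aligned}$$

In every $\Gamma(I)$, predicate $\mathit{Pow}$ has value $2^i$ at $c_i$. Suppose that $A$ and $C$ have values $a$ and $e$ in a limit-closed $I$. Then in $\Gamma(I)$, the value of $A$ is $\max(0,G-e)$. By Lemma B.3, the value of $C$ is $\operatorname{stop}(-a)$. So the value of $A$ in $\Gamma^2(I)$ is
$$F(a)=\max\big(0,\ G-\operatorname{stop}(-a)\big).$$
We have $F(-\infty)=0$. For finite $a$, we have $F(a)\le a$ iff $a\ge0$ and all of $a-G+1,\dots,a$ are failures.

If the sentence is true, then $F(a)>a$ for all $a<+\infty$. Hence $A$ has value $+\infty$ in $L$, and $\mathit{goal}\in L$.

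If the sentence is false, then $F(a)\le a$ for some $0\le a<2G^2$. Let $I$ give $A$ this value and contain all facts over the other predicates. Then $\Gamma^2(I)\subseteq I$, so $L\subseteq I$. The last rule requires the value of $A$ to exceed $2G^2$, and hence $\mathit{goal}\notin L$.

*Claim 3.* Let $\mathcal P_{\rm st}$ extend $\mathcal S$ by
$$\to X(0),\qquad\mathsf{not}\ Y(n)\to X(-n),\qquad\mathsf{not}\ X(n)\to Y(-n),$$
$$Y(n)\to C(0),\qquad\mathsf{not}\ C(n)\to\mathit{goal}.$$
The stable values of $X$ and $Y$ are the solutions of $x=\max(0,-y-1)$ and $y=-x-1$. These are $(+\infty,-\infty)$ and the pairs $(x,-x-1)$ with $x\in\mathbb N$. The rest of the program is stratified above $X$ and $Y$, so each solution extends to exactly one stable model.

For the infinite solution, $C$ is empty and $\mathit{goal}$ holds. For the others, $\mathit{goal}$ holds iff $\operatorname{stop}(0)$ is finite, by Lemma B.3. Thus
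$$\mathcal P_{\rm st}\cup\mathcal D_f\models_{\rm st}\mathit{goal}\quad\text{iff}\quad\forall x\in\mathbb N\ \exists s\in\mathbb N:\ f(x,s)\le0.\tag{6}$$

We reduce from the complement of Succinct 3SAT, a NEXP-complete problem [Papadimitriou, 1994]. An instance is a Boolean circuit that maps a clause number $j<2^k$ to three literals over variables $i<2^k$. We encode assignments by divisibility, using primes between cubes as Haase [2014] does.

A prime $p$ *names* $i$ if $(2^k+i)^3<p<(2^k+i+1)^3$. There is a prime between any two sufficiently large consecutive cubes [Ingham, 1937]. After increasing $k$ by a constant, every variable therefore has a name, and all names have $O(k)$ bits.

A *code* is a number $c$ with $\ell=O(k)$ bits that encodes a tuple $(j,p_1,p_2,p_3,r)$. Write $p=p_1p_2p_3$. The code is *valid* if

- $p_1,p_2,p_3$ are primes naming the three variables of clause $j$, in order;
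- $0\le r<p$; and
- all three literals are false when the variable in the $t$-th literal is read as true iff $p_t\mid r$.

Validity is decidable in polynomial time, since primality is [Agrawal et al., 2004]. Call $x\in\mathbb N$ *refuted* if $x\equiv r\pmod p$ for some valid code.

The instance is satisfiable iff some $x$ is not refuted. Given a satisfying assignment, let $x$ be the product of all names of true variables. A code refuting $x$ would exhibit a false clause. Conversely, suppose that $x$ is not refuted. Choose one name for each variable, and make the variable true iff that name divides $x$. A false clause, together with the chosen names and $r=x\bmod p$, would refute $x$.

By (6), it remains to build a circuit such that $x$ is refuted iff $f(x,s)\le0$ for some $s\in\mathbb N$. Apply (5) with $W=x+1$ and $t=s$, and put
$$e=\max\Big(-q_0,\ q_0-W,\ \max_i\min(b_i,W-b_i)\Big).$$
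If $e\le0$, then $0\le q_0\le W$ and the $b_i$ are $W$ times the bits of some code $c$. In this case, Boolean simulation gives a gate $v$ that equals $W$ if $c$ is valid and $0$ otherwise. It also gives gates $P_i$ and $R_i$ equal to $W$ times the bits of $p$ and $r$. Then
$$T=\sum_i2^i\min(P_i,q_0)+\sum_i2^i\min(R_i,1)$$
equals $pq_0+r$. Define
$$f=\max\big(e,\ W-v,\ |x-T|\big).$$

If $f(x,s)\le0$, then $x=pq_0+r$ for a valid code, so $x$ is refuted. Conversely, if $c$ refutes $x$, then $q=(x-r)/p$ is an integer in $[0,x]$, and $f(x,2Wc+q)=0$. The circuit can be built in polynomial time. ∎

**Proof of Theorem 12.** Lemmas 10 and 11 give everything except the combined lower bounds. Take a language in $\Pi_2^{\mathrm{EXP}}$ or coN2EXP. An exponentially padded version is in $\Pi_2^P$ or coNEXP, respectively. Lemma 11 thus gives an exponential-time reduction $u\mapsto\mathcal D_u$ to entailment for the corresponding fixed program.

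Name the objects of $\mathcal D_u$ by bit strings of a length $k$ polynomial in $|u|$. A deterministic exponential-time machine can write the characteristic vectors of the relations of $\mathcal D_u$ on its tape, indexed by relation and tuple. The standard simulation of such machines [Dantsin et al., 2001] yields, in polynomial time, a plain Datalog program deriving the final tape contents, with cells addressed by tuples of bits. One further rule per relation defines $\mathcal D_u$ over $k$-tuples.

Add the fixed program, with each object variable replaced by $k$ variables. The result has polynomial size and no multiplication. By splitting, it entails $\mathit{goal}$ iff $u$ is in the language. ∎

**Proof of Theorem 13.** One direction follows from Lemma 10. For the other, Lemma 11 gives a polynomial-time reduction $\mathcal D\mapsto\mathcal D'$ from $\mathcal C$, which we apply to the encoding of $\mathcal D$ determined by its order. For a fixed $k$, we can name the objects of $\mathcal D'$ by $k$-tuples of objects of $\mathcal D$.

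Each relation of $\mathcal D'$ is then a polynomial-time query on ordered datasets. Every such query is definable in Datalog with negation on EDB predicates [Dantsin et al., 2001]. Add the fixed program over $k$-tuples and apply splitting, as above. ∎

## C Proofs for Section 5

**Proof of Theorem 15.** Compute $\mathcal Q$ as in the proof of Lemma 9. Draw an edge from each body predicate of $\mathcal Q$ to the head predicate of its rule. Call the edge strict if it comes from a negative literal over a non-Boolean predicate. Only relevant instances were used, so no cycle contains a strict edge.

The *depth* of a predicate is the largest number of strict edges on a walk ending at it. Depths are less than $N$. The entries of $\Gamma(\mathbf x)$ of depth at most $d$ depend only on the Boolean entries of $\mathbf x$ and on its entries of depth less than $d$.

Let $\mathbf x^0$ have all entries $-\infty$, and let $\mathbf x^{t+1}=\Gamma(\mathbf x^t)$. The even subsequence increases and stays below $L$, and the odd subsequence decreases. Call $t$ *active* if $\mathbf x^t$ and $\mathbf x^{t+2}$ differ in a Boolean entry. Each Boolean entry changes at most once in each subsequence, so at most $2N$ indices are active. Hence, among the first $(2N+1)N$ indices, there are $N$ consecutive inactive ones $t,\dots,t+N-1$.

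By induction on $d<N$, the vectors $\mathbf x^{t+d+1}$ and $\mathbf x^{t+d+3}$ agree on all entries of depth at most $d$. Thus $\mathbf x^{t+N}=\mathbf x^{t+N+2}$. Every later vector with an even index is a fixpoint of $\Gamma^2$ below $L$, and so equals $L$.

We therefore reach $L$ after $O(N^2)$ applications of $\Gamma$. By Lemma 7, $1+\|\mathbf x^t\|\le(H+1)^t$, so all numbers encountered are short. Corollary 8 and Lemma 9 now give both upper bounds.

The lower bounds are known for stratified programs [Kaminski et al., 2018; 2022]. They also follow, without multiplication or integers in the data, from Claim 1 of Lemma 11 and the padding argument in the proof of Theorem 12, which preserves stratification. ∎
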